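# The Price of Continuity: Lipschitz Encoders for Gaussian Source Broadcast with Bandwidth Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Li and Li [1] showed that the standard outer bound for Gaussian source broadcast is trivial under bandwidth compression. They also suggested that bandwidth mismatch puts a topological obstacle in the way of optimal codes. In this correspondence we ask what continuity actually costs. We require the encoder to be $L$-Lipschitz, with $L$ independent of the blocklength, and leave the blocklength and the decoders unrestricted. For one receiver with power $P$, noise variance $N$ and bandwidth factor $b$, we prove that some finite $L$ attains Shannon's distortion $D^*$ if and only if $b=1$. For fixed $b<1$, as $P/N$ and $L^2/N$ tend to infinity, the least distortion is
$$(1+o(1))\,D^*\,\Psi\Big(\frac{(1-b)\sqrt P}{2L}\log\frac{L^2}{N}\Big)^{2b},$$
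where $\Psi(x)=e^x$ for $x\le1$ and $\Psi(x)=ex$ for $x\ge1$. For $b<1$ and $K$ receivers, we characterize the distortion region of $L$-Lipschitz encoders to within a factor depending only on $b$ and $K$.

## I. Introduction and Preliminaries

Yu, Li and Li [1] examined the outer bound of Tian *et al.* [2] and Reznic *et al.* [3] for sending a Gaussian source over a Gaussian broadcast channel. They found that under bandwidth compression it says no more than the point-to-point bounds. They closed with a remark that goes back to Shannon [4]: spaces of different dimension cannot be matched continuously and one-to-one, so uncoded transmission has no analogue when $b\ne1$.

This raises a quantitative question: how much distortion does continuity cost? Bare continuity costs nothing (Remark 2). We therefore ask for the property that uncoded transmission has, namely a Lipschitz constant that does not grow with the blocklength. We show that this always costs something when $b\neq1$. Under compression we find the cost exactly for one receiver at high SNR, and up to a constant factor for $K$ receivers. In particular, the auxiliary variable of [2], [3], which yields only the trivial bound in [1], becomes asymptotically tight for a single receiver.

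Continuous analog mappings have mostly been studied at fixed blocklength [5], [6]. Wu and Verdú [7] studied long codes with linear encoders or Lipschitz decoders. Our constructions borrow their use of a random matrix to compress a mostly discrete vector. Kochman *et al.* [8] earlier used a broadcast argument in a point-to-point converse. For $L$-Lipschitz encoders, the Poincaré and van Trees inequalities give $D\ge(1+L^2/N)^{-b}$ and $D\ge(1+L^2/N)^{-1}$. Neither improves on $D^*$ when $b<1$ and $L^2\ge P$, and we know of no earlier bound at unrestricted blocklength that does.

Section II contains the outer bound, the matching codes and the finite-SNR result. Section III concludes.

### Preliminaries

Logarithms are natural. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_*$ for the sum of the singular values.

Let $S\sim\mathcal N(0,I_m)$, and let $s\mapsto U_{1-s}$ be a standard Brownian motion ending at $U_0=S$. Given $U_t$, the source is $\mathcal N(U_t,tI)$. Also, $U_t/(1-t)$ is $S$ plus independent Gaussian noise of variance $t/(1-t)$, so $U_t$ is the auxiliary variable of [2], [3].

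For a random vector $X$ in $\mathbb R^n$, let $w(X)=\sup\mathbb E\langle X,W\rangle$ over all couplings with $W\sim\mathcal N(0,I_n)$. The functional $w$ is translation invariant and subadditive. It satisfies $0\le w(X)\le(n\mathbb E|X|^2)^{1/2}$, and $w(JS)\le\|J\|_*$ for a matrix $J$. The dimensional Talagrand inequality [9] states that, for $Y$ with a density and finite second moment,
$$h(Y)\le\frac n2\log(2\pi e)+n\log\frac{w(Y)}n.\tag{1}$$

Our other tool is a vector-valued isoperimetric inequality. We claim no novelty for it; see the comparison theorem in [10] and, for simplex-valued maps, [11]. We include a proof for completeness. Its first step is a matrix-weighted Brascamp–Lieb argument as in [12], and its second follows Bakry and Ledoux [13].

**Lemma 1.** *If $f:\mathbb R^m\to\mathbb R^n$ is Lipschitz, then $w(f(S))\le\mathbb E\|\nabla f(S)\|_*$.*

*Proof.* **Step 1:** On $\mathbb R^\ell$ let $\Phi(z)=\log(1+\sum_ie^{z_i})$, $\pi=\nabla\Phi$ and $H=\nabla^2\Phi\succ0$. For $Q\succeq0$ and $p$ with $p_i>0$, $\sum p_i<1$, put
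$$F(Q,p)=\min_a\{\mathbb E\Phi(a+\zeta)-\langle a,p\rangle\},\qquad\zeta\sim\mathcal N(0,Q).$$
Below, functions are evaluated at $a+\zeta$ with the minimizing $a$, so $\mathbb E\pi=p$. We show that $F$ is concave in $Q$. By continuity we may assume $Q\succ0$.

The derivatives of $\Phi$ are the cumulants of a vector that equals the $i$th unit vector with probability $\pi_i$, and $0$ otherwise. Hence, for symmetric $B$ and $u=\operatorname{diag}B-2B\pi$,
$$\nabla^3\Phi[B,\cdot]=Hu,\qquad\nabla^4\Phi[B,B]=u^THu-2\operatorname{tr}(BHBH).\tag2$$
Write $(r,r')=\mathbb E[r^THr']$. By the heat equation and (2), the second derivative of $F$ in direction $B$ is
$$\min_c\mathbb E\{\tfrac14\nabla^4\Phi[B,B]+\nabla^3\Phi[B,c]+c^THc\}=(v,v)-\tfrac12\mathbb E\operatorname{tr}(BHBH),\tag3$$
where $v=B\pi-\text{const}$ is orthogonal to the constants.

Let $\rho$ be the density of $a+\zeta$. For $r\in C_c^\infty(\mathbb R^\ell;\mathbb R^\ell)$ let $\mathcal Lr=(\rho H)^{-1}\sum_i\partial_i(\rho H\partial_ir)$, and let $M$ be the symmetric part of $\nabla r$. In $(\mathcal Lr,\mathcal Lr)=-\sum_j(\partial_jr,\partial_j\mathcal Lr)$, commute $\partial_j$ with $\mathcal L$. Dropping the nonnegative terms $\sum(\partial_{ij}r,\partial_{ij}r)$ and $\sum(Q^{-1})_{ij}(\partial_ir,\partial_jr)$, and using (2), we get
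$$(\mathcal Lr,\mathcal Lr)\ge\mathbb E\{|H^{-1/2}\nabla^3\Phi[M,\cdot]|^2-\nabla^4\Phi[M,M]\}=2\mathbb E\operatorname{tr}(MHMH).$$
Since $\nabla v=BH$, we have $(v,\mathcal Lr)=-\mathbb E\operatorname{tr}(BHMH)$. Therefore
$$(v,\mathcal Lr)^2\le\tfrac12(\mathcal Lr,\mathcal Lr)\,\mathbb E\operatorname{tr}(BHBH).$$
A square-integrable $g$ orthogonal to every $\mathcal Lr$ is smooth, with $\mathcal Lg=0$, by elliptic regularity. Testing against $\chi^2g$ for a cutoff $\chi$ gives $\sum_i(\chi\partial_ig,\chi\partial_ig)\le4\sup|\nabla\chi|^2(g,g)$, so $g$ is constant. Thus $v$ is a limit of fields $\mathcal Lr$, and (3) is nonpositive.

**Step 2:** Let $X=x_I$, where $I\in\{0,\dots,\ell\}$ is a function of $S$ with fully supported law $p$, and $x_0=0$. Let $Q$ be the Gram matrix of $x_1,\dots,x_\ell$, and put $\bar H=\mathbb EH$ and $\kappa=\log(\ell+1)$. Legendre duality gives $\nabla_p^2F=-\bar H^{-1}$.

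We have $\max(0,z_1,\dots,z_\ell)\le\Phi(z)\le\langle\pi,z\rangle+\kappa$. Moreover, $\mathbb E\langle\pi,\zeta\rangle=\operatorname{tr}(Q\bar H)$ is the value of the coupling that sets $\zeta_i=\langle x_i,W\rangle$ and draws $I$ from $\pi$. Hence
$$w(X)\le F(Q,p)\le\operatorname{tr}(Q\bar H)+\kappa\le w(X)+\kappa.\tag4$$
For other vectors $\xi_0=0,\xi_1,\dots,\xi_\ell$ with Gram matrix $B$, concavity gives
$$w(\xi_I)\le F(B,p)\le F(Q,p)+\tfrac12\operatorname{tr}((B-Q)\bar H).$$
Suppose $R$ has rows $\mathbb E[W^T1\{I=i\}]$ for some standard Gaussian $W$ coupled with $I$. Take the $\xi_i$ to be the rows of $\bar H^{-1}R$. Then $w(\xi_I)\ge\operatorname{tr}(R^T\bar H^{-1}R)=\operatorname{tr}(B\bar H)$, so by (4)
$$\operatorname{tr}(R^T\bar H^{-1}R)\le F(Q,p)+\kappa.$$

The law $p_s$ of $I$ given $U_{1-s}$ is a martingale with diffusion coefficient $R_s/\sqrt{1-s}$, where $R_s$ has the form above. By Itô's formula, $(F(Q,p_s)+\kappa)/\sqrt{1-s}$ is a local submartingale, and it is bounded on compact subintervals of $[0,1)$. Apply (4), and remove $\kappa$ by scaling up the $x_i$. This gives
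$$\mathbb E\,w(X\mid U_t)\ge\sqrt t\,w(X),$$
where $w(X\mid U_t)$ is $w$ of the conditional law. By $L^2$ approximation this also holds for $X=f(S)$.

Let $J_t=\mathbb E[\nabla f(S)|U_t]$. By the Poincaré inequality, $X-\mathbb E[X|U_t]-J_t(S-U_t)$ has mean square at most $t\,\mathbb E|\nabla f(S)-J_t|^2=o(t)$. Hence $w(X)\le\mathbb E\|J_t\|_*+o(1)$ as $t\to0$, and Jensen's inequality finishes the proof. ∎

## II. Main Results

An encoder $f:\mathbb R^m\to\mathbb R^n$ sends $X=f(S)$, with $\mathbb E|X|^2\le nP$. Receiver $k$ observes $Y_k=X+Z_k$, where $Z_k\sim\mathcal N(0,N_kI)$ and $N_1>\dots>N_K>0$. It incurs distortion $d_k=\frac1m\mathbb E|S-\hat S_k|^2$.

Call $(D_1,\dots,D_K)$ *$L$-achievable* if there are codes with $m\to\infty$, $n/m\to b$ and $\limsup d_k\le D_k$ whose encoders all satisfy
$$|f(s)-f(s')|\le L|s-s'|.$$
Put $\gamma_k=L^2/N_k$. The trivial outer bound is $D_k\ge D_k^*=(1+P/N_k)^{-b}$. For one receiver we drop the index, and write $D(L)$ for the least $L$-achievable distortion.

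As in [2], [3], estimating $U_t$ by $(1-t)\hat S$ gives
$$I(S;Y)-I(S;Y|U_t)=I(U_t;Y)\ge\frac m2\log\frac1{(1-t)d+t}.\tag5$$
For $t\ll d$, the term $I(S;Y|U_t)$ is capacity spent on details too fine to be useful. We first show that a Lipschitz encoder cannot avoid this expense. With $J_t=\mathbb E[\nabla f(S)|U_t]$, define
$$\beta(t)=\frac{\mathbb E\|J_t\|_*}{nL},\qquad V(t)=\frac1m\mathbb E|X-\mathbb E[X|U_t]|^2=\frac1m\int_0^t\mathbb E|J_u|^2du.$$
The last equality is Itô's isometry. Since $J_{1-s}$ is a martingale, $\beta(\cdot)$ is continuous and nonincreasing, with values in $[0,1]$.

**Lemma 2.** *For an $L$-Lipschitz encoder,*
$$2I(S;Y|U_t)\ge n\beta(t)\log(1+\beta(t)t\gamma),\tag6$$
$$2I(S;Y|U_t)\ge\frac{mV(t)}{N+L^2t}.\tag7$$

*Proof.* Apply the I-MMSE formula [14] to both terms of $I(U_u;Y)=I(S;U_u)-I(S;U_u|Y)$. This gives
$$2I(S;Y|U_t)\ge\int_0^t\mathbb E\big|\mathbb E[S-U_u\mid U_u,Y]\big|^2\frac{du}{u^2}.$$
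Let $\tilde Y_u=Y-\mathbb E[X|U_u]$. Gaussian integration by parts gives $\mathbb E[\tilde Y_u(S-U_u)^T|U_u]=uJ_u$. By Cauchy–Schwarz, for any $U_u$-measurable $n\times m$ matrix $O$, the integrand is at least
$$(\mathbb E\operatorname{tr}O^TJ_u)^2\big/\,\mathbb E|O^T\tilde Y_u|^2.$$

First let $O$ be the polar factor of $J_u$. Since $|J|^2\le L\|J\|_*$, this ratio is at least
$$\frac{n\gamma\beta(u)^2}{1+\gamma\int_0^u\beta}\ge n\beta(t)\frac{d}{du}\log\Big(1+\gamma\int_0^u\beta\Big).$$
Integrating gives (6). Next let $O=J_u$. The Poincaré inequality gives $\operatorname{Cov}(Y|U_u)\preceq(N+L^2u)I$, and (7) follows. ∎

Lemma 2 says that a large Jacobian wastes capacity. Lemma 1 says that a small Jacobian cannot fill the channel. Together they give an outer bound.

**Theorem 1.** *Let $b>0$. If $(D_1,\dots,D_K)$ is $L$-achievable, there is a single $\beta\in[0,1]$ such that, for all $k$ and all $0<t<1$,*
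$$D_k+t\ge\left[\frac{(1+\beta^5t\gamma_k)^{\beta}}{\min\{1+P/N_k,\ (1+(\beta+\beta^2)\sqrt{\gamma_k})^2\}}\right]^b.\tag8$$

*Proof.* Fix a code. By the intermediate value theorem there is $t_0\in[0,1]$ with $\beta(t_0)=t_0^{1/4}$. Call this value $\beta$.

Lemma 1 gives $w(\mathbb E[X|U_{t_0}])\le nL\beta$. The remainder $X-\mathbb E[X|U_{t_0}]$ has mean square at most $nL^2t_0$. Hence $w(Y_k)\le nL(\beta+\beta^2)+n\sqrt{N_k}$. By (1) and the power constraint, $\exp\{2I(S;Y_k)/n\}$ is at most the denominator in (8).

By (6), $2I(S;Y_k|U_t)\ge2I(S;Y_k|U_{tt_0})\ge n\beta\log(1+\beta^5t\gamma_k)$. Insert both estimates in (5), and pass to a subsequence of codes along which $\beta$ converges. ∎

**Corollary 1.** *Let $b<1$ and $K=2$, and let $(D_1,D_2)$ be $L$-achievable with $D_1<1$. Then*
$$D_2\ge10^{-3}(1+\gamma_2)^{-b+b(1-b)\beta_1},\qquad\beta_1=\frac{D_1^{-1/(2b)}-1}{2\sqrt{\gamma_1}}>0.$$

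*Proof.* Let $A_0=\min\{\sqrt P,\beta L\}$. The denominator in (8) is at most $5(1+A_0^2/N_k)$. Take $t=(1+\gamma_k)^{-b}/10$, which is at most half the right side of (8). Using $1+\beta^5t\gamma_k\ge\beta^5t(1+\gamma_k)$ and $\beta^{5\beta}\ge e^{-2}$, we obtain, for any number of receivers,
$$D_k\ge10^{-3}(1+A_0^2/N_k)^{-b}(1+\gamma_k)^{b(1-b)\beta}.\tag9$$
Letting $t\to0$ in (8) with $k=1$ gives $\beta\ge\beta_1$. Finally, $A_0\le L$. ∎

Next we show that Theorem 1 is asymptotically exact for one receiver.

**Theorem 2.** *Fix $0<b<1$. As $P/N\to\infty$ and $\gamma=L^2/N\to\infty$, at arbitrary relative rates,*
$$D(L)=(1+o(1))\,D^*\,\Psi(x)^{2b},\qquad x=\frac{(1-b)\sqrt P}{2L}\log\gamma,$$
*where $\Psi(x)=e^x$ for $x\le1$ and $\Psi(x)=ex$ for $x\ge1$.*

*Remark 1.* In this regime, $D(L)/D^*$ stays bounded if and only if $L$ is at least of order $\sqrt P\log(P/N)$. For fixed $P$ and $L$, as $N\to0$,
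$$D(L)\sim\Big(\frac{e(1-b)\log\gamma}{2\sqrt\gamma}\Big)^{2b}.$$
So a lone receiver keeps Shannon's exponent $b$. By Corollary 1, it loses that exponent once a weaker receiver with fixed $N_1$ is promised any fixed $D_1<1$. Without the Lipschitz constraint, two receivers can both be served within a constant factor of $D_k^*$ [15].

Our codes use two ingredients.

The first is the *staircase* $q_\Delta$ with step $\Delta\le1$ and ramp fraction $\alpha$. For each integer $j$, it equals $j\Delta$ on $[j\Delta,(j+1-\alpha)\Delta]$, and rises linearly to $(j+1)\Delta$ on the rest of the step, which we call the *ramp*. It is nondecreasing, $(1/\alpha)$-Lipschitz, and within $\Delta$ of the identity. By unimodality, a $\Delta$-periodic set of density $\alpha$ has standard Gaussian measure at most $\alpha(1+\Delta/2)$.

The second is an $n\times m$ matrix $G$ with independent $\mathcal N(0,1/m)$ entries. For $b<1$, $\|G\|\le3$ with probability tending to one. We bound failure probabilities on average over $G$, and then fix a good $G$ with $\|G\|\le3$. All estimates have norm $O(\sqrt m)$, so failures of vanishing probability add vanishing distortion.

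*Proof of Theorem 2.* Observe that
$$\underline D:=(N/P)^b\Psi(x)^{2b}=\min_{0<\alpha\le\sqrt P/L}\Big[\frac{\gamma^{(1-b)\alpha}}{\alpha^2\gamma}\Big]^b.\tag{10}$$
The minimizer is $\alpha=\min\{\sqrt P/L,\ 2/((1-b)\log\gamma)\}$. With $\mu=\min\{P/N,\gamma/\log^2\gamma\}$, we have eventually $\gamma^{-b}\le\underline D\le(e^2/\mu)^b$. In particular $\underline D\to0$.

**Step 1 (converse):** In (8) take $t=\gamma^{-b}/\log\gamma=o(\underline D)$. The numerator is at least $\beta^{5\beta}(\gamma^{1-b}/\log\gamma)^\beta$. Put $y=\beta\log\gamma$ and argue along subsequences.

If $y\to\infty$, the numerator is at least $e^{(1-b)y/2-2}$ and the denominator is at most $9y^2\mu$. The right side of (8) is then much larger than $\underline D$.

If $y$ is bounded, put $\alpha'=\min\{\beta,\sqrt P/L\}$. The bracket in (8) is at least $(1-o(1))\gamma^{(1-b)\alpha'}/(1+\alpha'\sqrt\gamma)^2$. This is bounded away from zero if $\alpha'\sqrt\gamma$ is bounded. It is at least $(1-o(1))\underline D^{1/b}$ if $\alpha'\sqrt\gamma\to\infty$. In all cases $D(L)\ge(1-o(1))\underline D$.

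**Step 2 (encoder):** Let $\alpha$ be the minimizer in (10), and rescale the channel so that $L=1/\alpha$. Then $P\ge1$, the noise has standard deviation $\sigma=(\alpha^2\gamma)^{-1/2}\to0$, $\alpha\to0$, and $\alpha\log(1/\sigma)\le1/(1-b)$. Since $\gamma\ge\sigma^{-2}$, it suffices to reach distortion
$$(1+o(1))\,\sigma^{2b(1-(1-b)\alpha)}.$$
We may assume $\alpha\ge1/\log^2(1/\sigma)$. Indeed, raising $\alpha$ to this value lowers $L$ and changes the target by a factor $1+o(1)$.

Fix a small $\epsilon>0$. Constants in $O(\epsilon)$ depend only on $b$, while $C$ may also depend on $\epsilon$. We take $\sigma$ small and then let $m\to\infty$. Set
$$\Delta=e^{\kappa\epsilon}\sigma^{b(1-(1-b)\alpha)},$$
with $\kappa=\kappa(b)$ large. Thus $\Delta$ has order $\sigma^b$, and $\Delta=o(\alpha)$.

By [16] there is a lattice $\Lambda\subset\mathbb R^\ell$ whose Voronoi cell has second moment $1$ per dimension and volume at least $((1-\epsilon)\sqrt{2\pi e})^\ell$. Let $R$ be its covering radius. Split $s$ into blocks of length $\ell$, and let $[s]$ be the blockwise nearest point of $\Delta\Lambda$. On each block put
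$$\phi(s)=[s]+\chi\,(s-[s]),\qquad\chi=\max\{0,\ 1-\delta/(c\alpha\Delta)\},$$
where $\delta$ is the distance from the block to the Voronoi boundary. Choose $c=c(\epsilon)$ so that a block of $S$ has $\chi>0$ with probability at most $\epsilon\alpha/2$. The map $\phi$ is continuous across boundaries and is $(C/\alpha)$-Lipschitz. Choose $a=a(\epsilon)\le\epsilon$ with $3a\operatorname{Lip}(\phi)\le\epsilon/\alpha$. The encoder is
$$f(s)=(q_\eta(s_1),\dots,q_\eta(s_n))+aG\phi(s).$$
Its staircase has ramp fraction $\alpha$ and a step $\eta=\eta(\epsilon)\le\epsilon$, chosen in Step 4.

This encoder has Lipschitz constant at most $(1+\epsilon)/\alpha$ and power at most $1+O(\epsilon)$. Scaling it to meet both constraints amounts to multiplying $\sigma$ by $1+O(\epsilon)$, which is harmless.

**Step 3 (decoder):** Call a coordinate $i\le n$ *exceptional* if $[s]_i$ is within $R\Delta$ of a ramp. Let $T$ be the set of $s$ such that:

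- $|s|^2\le2m$ and $\sum_{i>n}s_i^2\le(1+\epsilon)(m-n)$;
- $|s-[s]|^2\le(1+\epsilon)m\Delta^2$;
- at most $(1+\epsilon)\alpha n$ coordinates are exceptional;
- at most $\epsilon\alpha m$ coordinates lie in blocks with $\chi>0$.

For small $\Delta$ the quantization error of a block is nearly uniform. A coordinate is exceptional with probability at most $(\alpha+4R\Delta/\eta)(1+\eta/2)$. Hence $\Pr(S\in T)\to1$.

Divide $T$ into cells by specifying $[s]$, the set of blocks with $\chi>0$, and, to within $\epsilon\alpha\sigma$, every coordinate that is exceptional or lies in such a block. On a cell, $f$ varies by at most $2\epsilon\sigma\sqrt m$. The number of cells per lattice point is at most
$$M=e^{\epsilon m}\Big(\frac{C\Delta}{\alpha\sigma}\Big)^{(1+\epsilon)\alpha n+\epsilon\alpha m}\le e^{O(\epsilon)m}\sigma^{-(1-b)\alpha n}.$$
Here we used that $\alpha\log(1/\alpha)\to0$ and that $\alpha\log(1/\sigma)$ is bounded. Consequently
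$$M\sigma^n\Delta^{-m}\le e^{(O(\epsilon)-\kappa\epsilon)m}.\tag{11}$$

Pick one representative in each cell, independently of $G$. The decoder looks for a representative $s'$ with $|Y-f(s')|\le\sigma(\sqrt n+3\epsilon\sqrt m)$, and outputs $[s']$. The representative of the true source $s$ passes this test with probability tending to one.

Put $r=|\phi(s)-\phi(s')|/\sqrt m$. If $r<\epsilon\Delta$, then $|[s]-[s']|\le(\epsilon+2R\sqrt{\epsilon\alpha})\Delta\sqrt m$, and the distortion is at most $(1+O(\epsilon))\Delta^2$. It remains to rule out $r\ge\epsilon\Delta$.

**Step 4 (false candidates):** Fix $s\in T$ and a noise vector with $|Z|\le2\sigma\sqrt n$. Over the choice of $G$, the vector $Y-f(s')$ is Gaussian with covariance $a^2r^2I_n$. The test ball has volume at most $e^{O(\epsilon)m}(2\pi e\sigma^2)^{n/2}$.

In a dyadic range of $r\ge\epsilon\Delta$ there are at most $M(Cr/\Delta)^m$ representatives. Each passes with probability at most $(C\sigma/r)^n$. Since $b<1$, (11) shows that the total over $r\le r_0$ vanishes for a small enough $r_0=r_0(\epsilon)$. This choice does not involve $\eta$. Now set $\eta=\epsilon a^2r_0^2/12$.

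The remaining values satisfy $r_0\le r\le3$. Split them into finitely many ranges $[r_1/(1+\epsilon),r_1]$, and let $g$ be the density of $\mathcal N(0,a^2r_1^2I_n)$. Let $u$ be any point of the Voronoi cell of $[s']$. A point of the test ball, minus the mean of $Y-f(s')$, is within $3\eta\sqrt m$ of $(u-s)_{1:n}$. The latter vector has norm at most $4\sqrt m$. By the choice of $\eta$,
$$\Pr(s'\text{ passes})\le e^{O(\epsilon)m}(2\pi e\sigma^2)^{n/2}\,g((u-s)_{1:n}).$$

Average over $u$ and sum over $s'$. In the first $n$ coordinates, $g$ integrates to one. The other coordinates of $u$ lie in a ball of volume at most $e^{O(\epsilon)m}(2\pi e)^{(m-n)/2}$. Each Voronoi cell has volume at least $e^{-O(\epsilon)m}(2\pi e\Delta^2)^{m/2}$. The sum is therefore at most $e^{O(\epsilon)m}M\sigma^n\Delta^{-m}$, which vanishes by (11) when $\kappa$ is large. Letting $\epsilon\to0$ finishes the proof. ∎

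We now turn to $K$ receivers at arbitrary noise levels. For $0\le A\le\min\{\sqrt P,L\}$, define
$$\bar D_k(A)=\Big(1+\frac{A^2}{N_k}\Big)^{-b}\Big(1+\frac{L^2}{N_k}\Big)^{A/L}.$$

**Theorem 3.** *Let $0<b<1$. There are constants $c=c(b)>0$ and $C=C(b,K)$ with the following properties.*

1. *Every $L$-achievable tuple satisfies $D_k\ge c\bar D_k(A)$ for all $k$, with one common $A\in[0,\min\{\sqrt P,L\}]$.*
2. *For every $A$ in this interval, $(C\bar D_1(A),\dots,C\bar D_K(A))$ is $L$-achievable.*

*Proof.* Part 1 follows from (9) with $A=b(1-b)A_0$. For part 2 we may assume $A>0$. All constants below depend only on $b$ and $K$.

**Step 1 (encoder):** Let $a=A/C_1$ with $C_1=7K^3/\sqrt b$, and let $\alpha=3Ka/L$. Put $\sigma_k=\sqrt{N_k}$, $\sigma_0=a$ and $\Delta_0=1$.

Scan $k=1,\dots,K$. With $i$ the last retained index (initially $0$), let
$$\theta=C_2(\sigma_k/\sigma_i)^b(1+\gamma_k)^{K\alpha},$$
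where $C_2$ is large. If $\theta<1$, retain $k$ and let $\Delta_k$ be the power of two in $[\theta\Delta_i,2\theta\Delta_i)$. Otherwise set $\Delta_k=\Delta_i$; receiver $k$ then adds noise and imitates receiver $i$, or outputs $0$ if $i=0$. In both cases, by induction,
$$\Delta_k^2\le\min\{1,\ (2C_2)^{2K}(N_k/a^2)^b(1+\gamma_k)^{2K^2\alpha}\}\le C\bar D_k(A).$$
So it suffices to give each retained receiver distortion at most $64\Delta_k^2$.

Renumber the retained receivers $1,2,\dots$, and put $\lambda_j=\sigma_{j-1}/\Delta_{j-1}$. Since $b<1$, we have $a=\lambda_1\ge\lambda_2\ge\cdots$. Let
$$f(s)=G\phi(s),\qquad\phi=\sum_j\lambda_jq_{\Delta_j},$$
where $\phi$ acts coordinatewise and all ramp fractions equal $\alpha$. The Lipschitz constant is at most $3Ka/\alpha=L$. Also $\mathbb E|f(S)|^2\le36K^2a^2m\le nP$ for large $m$.

**Step 2 (cells):** Let $T$ be the set of $s$ with $|s|\le2\sqrt m$ and with at most $2K\alpha m$ coordinates on a ramp of some level. Then $\Pr(S\in T)\to1$.

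A *level-$j$ cell* of $T$ specifies the $\Delta_j$-grid cube containing $s$, the set of ramp coordinates, and each ramp coordinate to within $\sigma_j/L$. There are at most $4^m(1+\gamma_j)^{K\alpha m}$ cells per cube. Choose a representative in each.

On a cell, each coordinate of $\phi$ varies by at most $K\sigma_j$. For ramp coordinates this follows from the Lipschitz bound. For the others, the grids are nested, so levels up to $j$ are constant and each later level varies by at most $\lambda_{j+1}\Delta_j=\sigma_j$.

**Step 3 (decoder):** Receiver $k$ outputs a level-$k$ representative $\hat s$ with $|Y_k-f(\hat s)|\le(3K+2)\sigma_k\sqrt m$. With probability tending to one, such a representative exists, $s\in T$, and $|Z_k|\le2\sigma_k\sqrt m$.

Suppose that $|s-\hat s|>8\Delta_k\sqrt m$. Then $8\Delta_j<|s-\hat s|/\sqrt m\le8\Delta_{j-1}$ for some $j\le k$. The level-$j$ representative $s'$ of $\hat s$ satisfies $|f(s)-f(s')|\le C\sigma_j\sqrt m$. It also satisfies $r\le|s-s'|/\sqrt m<2r$ for some dyadic $r\in[4\Delta_j,9\Delta_{j-1}]$.

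Such representatives lie in at most $(Cr/\Delta_j)^m$ cubes. Since every staircase is nondecreasing, $|\phi(s)-\phi(s')|\ge\lambda_jr\sqrt m/2$. Hence each of them has $|f(s)-f(s')|\le C\sigma_j\sqrt m$ with probability at most $(C\sigma_j/(\lambda_jr))^n$. As $m\to\infty$, the $m$th root of the union bound is at most
$$C\frac r{\Delta_j}\Big(\frac{\sigma_j}{\lambda_jr}\Big)^b(1+\gamma_j)^{K\alpha}\le C'\frac{\Delta_{j-1}}{\Delta_j}\Big(\frac{\sigma_j}{\sigma_{j-1}}\Big)^b(1+\gamma_j)^{K\alpha}\le\frac{C'}{C_2}.$$
Here $C'$ does not depend on $C_2$, and the number of pairs $(j,r)$ does not depend on $m$. Taking $C_2>C'$ finishes the proof. ∎

Finally, we fix the SNR and allow both compression and expansion.

**Theorem 4.** *If $b\ne1$, there is $c=c(b,P/N)>0$ such that, for every $L$,*
$$D(L)\ge D^*+\frac c{1+L^2/N}.$$
*If $b=1$, then $D(L)=D^*$ for $L\ge\sqrt P$.*

*Remark 2.* For every $b$, $D(L)\to D^*$ as $L\to\infty$. To see this, take a near-optimal code with a bounded decoder, and approximate its encoder in mean square by a Lipschitz map of no greater power. Repeating that map on consecutive blocks does not change its Lipschitz constant.

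*Proof of Theorem 4.* For $b=1$, use $f(s)=\sqrt P\,s$. For $b\ne1$, scale so that $N=1$, and put $\Gamma=(1+P)^b-1$.

If no such $c$ exists, then for each $j$ there is an $L_j$-Lipschitz code with $d\le D^*+\delta_j$ and $|n/m-b|\le\delta_j$, where $\delta_j=1/(j(1+L_j^2))$. We show that this forces $\Gamma=bP$, which contradicts Bernoulli's inequality.

**Step 1:** The rate-distortion and capacity bounds give $\frac2mI(S;Y)=\log(1+\Gamma)+O(\delta_j)$. Since $I(S;Y)\le\frac n2\log(1+mV(1)/n)$ and $mV(1)\le nP$, it follows that $V(1)\to bP$.

Put $i(t)=\frac2mI(S;Y|U_t)$. The conditional entropy power inequality gives $i(t)\ge\log(1-t+te^{2I(S;Y)/m})$. Together with (5), this yields
$$\log(1+\Gamma t)-o(1)\le i(t)\le\Gamma t+O(\delta_j).\tag{12}$$

The Hermite expansion of $f$ gives $V(t)=\sum_{l\ge1}a_l(1-(1-t)^l)$ with $a_l\ge0$. Apply (7) and (12) at $t=\sqrt j\,\delta_j$, and use the concavity of $V$. This gives $V(t)\le(\Gamma+o(1))t$ for each fixed $t>0$. In particular, $\sum_{l\ge1/t}a_l\le2\Gamma t+o(1)$.

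Pass to a subsequence along which $a_l\to\bar a_l$ for all $l$. By the tail bound, $V\to\bar V=\sum\bar a_l(1-(1-t)^l)$ and $V'\to\bar V'$ on $(0,1]$. Moreover, $\bar V'(0)\le\Gamma$ and $\bar V(1)=bP$.

**Step 2:** Linear regression of $X$ on $S$, given $U_t$, gives $\operatorname{Cov}(X|U_t)=tJ_tJ_t^T+\Sigma$, where $\Sigma\succeq0$ and $\mathbb E\operatorname{tr}\Sigma=m(V-tV')$. Hence
$$m\,i(t)\le\mathbb E\log\det(I_m+tJ_t^TJ_t)+\mathbb E\operatorname{tr}\Sigma.$$
By Jensen's inequality and (12),
$$\log(1+\Gamma t)\le\log(1+t\bar V')+\bar V-t\bar V'.\tag{13}$$

Let $g(t)=\Gamma t-\bar V(t)$. Its derivative is nonnegative and concave, so $g\ge tg'/2$. On the other hand, (13) gives $tg'/(1+\Gamma t)\le tg'-g$, so $g\le\Gamma t^2g'$. Therefore $g'(t)=0$ for all small $t>0$. This forces $\bar a_1=\Gamma$ and $\bar a_l=0$ for $l\ge2$. Thus $\Gamma=\bar V(1)=bP$. ∎

## III. Concluding Remarks

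In this correspondence we gave the topological remark of [1] a quantitative form. Encoders with a bounded Lipschitz constant reach the trivial outer bound only at matched bandwidth. Under compression, we determined their loss exactly for one receiver at high SNR, and to within a factor depending on $b$ and $K$ for $K$ receivers.

The formulas have a simple reading. To produce an amplitude $A$ with slope at most $L$, an encoder must be moving in about a fraction $A/L$ of the channel dimensions. Those dimensions carry the source to a precision the receiver cannot use, and each wastes about $\frac{1-b}2\log\gamma$ nats. Balancing this waste against the gain $\log A$ gives $A=2L/((1-b)\log\gamma)$. At high SNR, power beyond the square of this value does not help to first order. In a broadcast system all receivers share one amplitude, and each prefers a different one. This is the conflict behind Corollary 1.

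Our converses use the Lipschitz constraint, so they do not address the conjecture of [1] for unrestricted encoders. We also do not know the best dependence on $K$ in Theorem 3, or whether the order $L^{-2}$ in Theorem 4 is sharp.
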